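\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Feedback--Cost Tradeoff\\ in Sparse Product Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
How carefully must pooled measurements be arranged to get the full benefit of a few rounds of feedback? Peng and Yang determined the minimax costs of choosing a near-best label in each of $K=s^2$ blocks when at most $s$ blocks have nonzero effects and one noisy reading pools at most $b\le s$ labels. We give a short, self-contained proof of their theorem. It covers every number of batches and every confidence level, with arbitrary signed effects and cost bounds on every execution path. The main observation is that fully independent hashing can be simulated by legal queries at constant overhead. One exponential moment then controls all collisions, and one deterministic inequality analyzes all sparse estimates. The lower bound follows from a single change-of-measure inequality.
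\end{abstract}
\end{frontmatter}

\section{Introduction}
A pool that is too large for one reading can be read in pieces. Cut it into $g$ pieces, read each piece $g$ times, and add the $g$ averages. The result is as accurate as one reading of the whole pool, and it costs $g^2$ readings. When pools are formed by random hashing, this cost has bounded mean. A limit on the contents of a reading therefore need not prevent the use of independent hash functions.

We apply this remark to the main theorem of Peng and Yang \cite{py}. In their problem each of $K=s^2$ blocks has $m$ labels besides a baseline, and at most $s$ blocks affect the response. The learner pays one reading for each noisy sum and one setting for each nonbaseline label in it. With $B$ batches, the optimal numbers of readings and settings have orders
\[
 \frac{Km}{b}\,\chi U_B\qquad\text{and}\qquad Km\,\chi U_B .
\]
Here $\chi$ is the normalized noise level. The factor $U_B$ is a $B$-fold logarithm of $s$, bounded below by one and by a confidence term.

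The upper bound is the hard part. Its budget may allow only a constant number of visits per label. Effects of opposite sign can cancel in all of these visits, and the allowed failure probability may be $e^{-s}$ or smaller. The proof in \cite{py} keeps each row of its random design legal by permuting labels and blocks. The resulting dependence is handled by forest counts, conditional occupancy bounds and a coloring argument. Three different sparse estimators are analyzed, and high confidence requires a second pass through the argument.

Our algorithm keeps their outline. It screens a sample of labels, eliminates labels by thresholding, and recovers a few wrongly eliminated labels in the last batch. Table~\ref{tab:compare} shows what replaces the machinery behind these steps. No result from \cite{py} or the other cited papers is used without proof.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
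\begin{tabular}{@{}p{.13\linewidth}p{.42\linewidth}p{.38\linewidth}@{}}
\toprule
Task & Peng and Yang \cite{py} & This paper\\
\midrule
Design & Balanced layers; forest, occupancy and load estimates & Independent hashing; one exponential moment (Lemmas~\ref{lem:cheap} and~\ref{lem:local})\\
Estimation & Median screen; least squares on a shared layout; residual feasibility fit & One fit, used three times (Lemma~\ref{lem:fit})\\
Lists & A cap per block, with separate handling of overflowing blocks & One cap on any $2s$ blocks together\\
Confidence & Precision varies by stage; $h\le s$ and $h>s$ are argued separately & One precision and one argument\\
Lower bound & Pinsker's inequality; likelihood-ratio tails; directional energy & One Cauchy--Schwarz inequality (Lemma~\ref{lem:change})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The closest work is \cite{py}, which contains the only earlier proof known to us. Besides the theorem and the outline above, we take from it the planted prior for the lower bound, the tracking of exposure batch by batch, the cyclic packing of labels into queries, and the idea of measuring a residual on the rows that meet a small set.

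Iterated-logarithm costs for limited rounds were obtained by Agarwal, Agarwal, Assadi, and Khanna \cite{aaak} for individually sampled arms. Repeated thresholding is the basis of distilled sensing \cite{hcn} and sequential thresholding \cite{mn}. Rejwan and Mansour \cite{rm} estimate arm means from sums by Hadamard designs, as we do on a known set of blocks.

The ordering argument in Lemma~\ref{lem:fit} is that of Berinde, Gilbert, Indyk, Karloff, and Strauss \cite{bgiks} for $\ell_1$ stability of expanders. We run it for the sum of the $k$ largest entries. Indyk and Razenshteyn \cite{ir} study $\ell_1$ stability for block-sparse vectors. Counting hash collisions by sequential placement is standard. Porat and Strauss \cite{ps} use it and also bound the interference in the rows of a small set. Lemma~\ref{lem:change} is a stopped form of the second-moment argument behind the constrained risk inequality of Brown and Low \cite{bl}.

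\section{Model and performance criteria}\label{sec:model}
We use the model of \cite{py}. A \emph{cell} is a block together with one of its $m$ nonbaseline labels, so there are $N=Km$ cells. Cell $c$ has an unknown effect $\theta_c\in\mathbb R$, and baseline labels have effect zero. The set $S$ of blocks containing a nonzero effect has at most $s$ elements.

An \emph{assignment} is a set $F$ of cells in distinct blocks, with all other blocks at baseline. Put $\theta(F)=\sum_{c\in F}\theta_c$. A \emph{query} is an assignment of at most $b$ cells. The $\ell$th query $F_\ell$ returns $\mu_0+\theta(F_\ell)+\xi_\ell$, where $\mu_0$ is unknown and
\begin{equation}\label{eq:mgf}
 \E[e^{\lambda\xi_\ell}\mid\mathcal F_{\ell-1},F_\ell]\le e^{\lambda^2\sigma^2/2},
 \qquad\lambda\in\mathbb R .
\end{equation}
The history $\mathcal F_{\ell-1}$ contains the earlier readings and all private draws made so far, including the plan of the current batch. Thus the noise may depend on the design. Fresh private draws are independent of the history.

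Fix an optimal assignment $F^*$ all of whose cells have positive effect. Then $|F^*|\le s$. The learner stops almost surely and returns an assignment $\widehat F$ of any size. Its loss is $\theta(F^*)-\theta(\widehat F)$. An algorithm is $(\varepsilon,\delta)$-PAC if, for every instance and noise law, the loss is at most $\varepsilon$ with probability at least $1-\delta$. It may use $K,m,b,s,\varepsilon,\delta$ and $\sigma$.

Let $T$ be the number of readings and $C_T=\sum_{\ell\le T}|F_\ell|\le bT$ the number of settings. A strict $B$-batch algorithm fixes the whole of each batch before reading any of it, and may leave batches empty. The minimax costs $T_B^*$ and $C_B^*$ are the infima, over such PAC algorithms, of the worst-case expectations of $T$ and $C_T$.

Fix $0<\nu\le1\le\zeta$ and assume throughout that
\begin{equation}\label{eq:benchmark}
\begin{gathered}
 K=s^2,\qquad 1\le b\le s,\qquad s^\nu\le m\le s^\zeta,\\
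 \chi=\sigma^2s^2/\varepsilon^2\ge1,\qquad h=\log(1/\delta)\ge\log16 .
\end{gathered}
\end{equation}
Write $H=\log(es)$ and $n_b=N/b$. The letter $C$ and all implied constants depend only on $\nu,\zeta$, and $s$ is assumed large in terms of $\nu,\zeta$. In particular, $\log m$ and $\log N$ are $\Theta(H)$, and $m$ exceeds any fixed power of $H$.

\section{Main result}
For $u\ge1$ let $L_0(u)=u$ and $L_{q+1}(u)=\max\{1,\log L_q(u)\}$.

\begin{theorem}[{Peng and Yang \cite[Theorem~1]{py}}]\label{thm:main}
Assume \eqref{eq:benchmark}, let $B\ge1$, and put $U_B=\max\{L_{B-1}(H),h/s\}$. For $s\ge s_0(\nu,\zeta)$,
\[
 T_B^*=\Theta(n_b\chi U_B),\qquad C_B^*=\Theta(N\chi U_B),
\]
with constants depending only on $\nu,\zeta$. A single algorithm meets both upper bounds on every execution path. Both lower bounds hold already for independent Gaussian noise and known intercept $\mu_0=0$.
\end{theorem}

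Since $C_T\le bT$, it suffices to bound settings from below and readings from above. Section~\ref{sec:lower} does the first. Section~\ref{sec:tables} prepares the measurement tools, and Section~\ref{sec:upper} gives the algorithm.

\section{Lower bounds from one inequality}\label{sec:lower}
In this section $\mu_0=0$ and the noise is independent $\mathcal N(0,\sigma^2)$. Fix a strict $B$-batch PAC algorithm and let $\bar C=\sup_\theta\E_\theta C_T$. We may assume $\bar C<\infty$. We show that
\[
 \beta:=\frac{128\,\bar C}{N\chi}=\Omega(U_B).
\]

At time zero, draw the learner's entire seed. Independently draw two instances $\theta^0,\theta^+$ and any auxiliary variables, all hidden from the learner. Let $P_0$ and $P_+$ be the laws of the experiment when the readings come from $\theta^0$ and $\theta^+$. Let $\mathcal G_\ell$ be generated by the initial draws and the first $\ell$ readings. Set
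\[
 \alpha_\ell=\frac{\theta^+(F_\ell)-\theta^0(F_\ell)}{\sigma},
 \qquad I_\ell=\sum_{i\le\ell}\alpha_i^2 .
\]

\begin{lemma}[Change of measure]\label{lem:change}
Let $\tau\le T$ be a stopping time. If $\cA\in\mathcal G_\tau$ and $I_\tau\le u$ on $\cA$, then
\[
 P_+(\cA)^2\le e^uP_0(\cA)\qquad\text{and}\qquad P_0(\cA)^2\le e^uP_+(\cA).
\]
\end{lemma}
\begin{proof}
The density of $P_+$ with respect to $P_0$ on $\mathcal G_\ell$ is $\Lambda_\ell=\exp\sum_{i\le\ell}(\alpha_iZ_i-\alpha_i^2/2)$, where the $Z_i$ are independent standard normals under $P_0$. The process
\[
 \Lambda_\ell^2e^{-I_\ell}=\exp\sum_{i\le\ell}(2\alpha_iZ_i-2\alpha_i^2)
\]
is a nonnegative $P_0$-martingale with mean one. By optional stopping, $\E_0[\Lambda_\tau^2\mathbf 1_\cA]\le e^u$. Apply Cauchy--Schwarz to $P_+(\cA)=\E_0[\Lambda_\tau\mathbf 1_\cA]$. The second inequality follows by symmetry.
\end{proof}

Divide the blocks into $s$ groups of $s$ blocks. Independently choose a uniform cell $c_g$ among the $sm$ cells of each group $g$. To \emph{plant} $c_g$ is to give it effect $\Delta=8\varepsilon/s$; unplanted cells have effect zero. Thus $\Delta^2/\sigma^2=64/\chi$, and a successful output misses at most $s/8$ planted cells. An output independent of $c_g$ contains it with probability at most $1/m$.

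\subsection{The confidence term}
Take $\theta^0=0$ and let $\theta^+$ plant every $c_g$. Under $P_0$ the planted positions are independent of the run. The number of them in a query of size $w$ is a sum of independent indicators with mean $w/(sm)\le1$. Its second moment is therefore at most $2w/(sm)$, and
\[
 \E_0I_T\le\frac{64}{\chi}\cdot\frac{2\bar C}{sm}=s\beta .
\]
Let $\cA$ be the event that $I_T\le4s\beta$ and the output misses more than $s/8$ of the $c_g$. Markov's inequality gives $P_0(\cA)\ge1-\frac14-\frac8{7m}\ge\frac12$, while $P_+(\cA)\le e^{-h}$. Lemma~\ref{lem:change} yields $1/4\le e^{4s\beta-h}$. Since $h\ge\log16$, we obtain $\beta\ge h/(8s)$.

\subsection{The feedback term}
Now plant each $c_g$ independently with probability $1/2$, and choose a uniform group $g$. Let $\theta^0$ and $\theta^+$ be the resulting instance with $c_g$ unplanted and planted, respectively. Write $\cA^*=\{c_g\in\widehat F\}$. Then
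\begin{equation}\label{eq:three}
 P_0(\cA^*)\le1/m,\qquad P_+(\cA^*)\ge5/8,\qquad \E_0I_T\le\beta .
\end{equation}
The first bound holds because, under $P_0$ and given $g$, the run is independent of $c_g$. For the second, the expected number of missed planted cells under the prior is at most $s/8+\delta s\le3s/16$, and it equals $(s/2)(1-P_+(\cA^*))$. For the third, a uniformly chosen group receives at most $\bar C/s$ settings in expectation under the prior. Conditioning it to be unplanted at most doubles this number. In expectation $c_g$ receives a fraction $1/(sm)$ of these settings, and each adds $64/\chi$ to $I_T$.

First apply Lemma~\ref{lem:change} to $\{I_T\le1/4\}\setminus\cA^*$. By \eqref{eq:three},
\[
 1-1/m-4\beta\le(3e^{1/4}/8)^{1/2}<0.7,
\]
so $\beta\ge1/20$. Next put $\gamma=\nu/2\le1/2$ and
\[
 y_1=1600\beta/\gamma\ge1,\qquad y_{j+1}=e^{y_j},\qquad u_j=\gamma y_j,\qquad u_0=0 .
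\]
Let $I^{(j)}$ be the value of $I_\ell$ at the end of batch $j$, with $I^{(0)}=0$. Because batch $j$ is planned in advance, the event
\[
 \cA_j=\{I^{(j-1)}\le u_{j-1},\ I^{(j)}>u_j\}
\]
is determined at the end of batch $j-1$. Lemma~\ref{lem:change} at that time and Markov's inequality give $P_+(\cA_j)^2\le e^{u_{j-1}}\beta/u_j$. For $j=1$ this is $1/1600$. Since $e^{y/2}\ge y$ and $e^y\ge2y$, the later terms satisfy
\[
 P_+(\cA_{j+1})^2\le\frac{y_1e^{-y_j/2}}{1600}\le\frac{y_1}{1600\,y_j}\le\frac{2^{1-j}}{1600}.
\]
Hence $P_+\{I_T>u_B\}\le\sum_jP_+(\cA_j)<1/8$.

The event $\cA^*\cap\{I_T\le u_B\}$ thus has $P_+$-probability at least $1/2$ and $P_0$-probability at most $1/m$. Lemma~\ref{lem:change} gives $u_B\ge\log(m/4)\ge\gamma H$, that is, $y_B\ge H$. Applying $L_{B-1}$ gives $L_{B-1}(H)\le y_1=3200\beta/\nu$. This proves the lower bounds in Theorem~\ref{thm:main}.

\section{Independent tables and signed stability}\label{sec:tables}
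Put $t=\max\{s,h\}$ and $U=U_B$, so that $t\le sU$. The upper bounds reduce to the following statement, which is proved in Section~\ref{sec:upper}.

\begin{proposition}[Normalized upper bound]\label{prop:normal}
Suppose $\mu_0=0$ and \eqref{eq:mgf} holds with $\sigma=1$. There are a constant $C_0$ and a strict $B$-batch algorithm that takes $O(n_bU)$ readings on every path and has loss at most $C_0s$ with probability at least $1-e^{-t}$.
\end{proposition}

To deduce the upper bounds, replace each reading by the average of $q=\lceil2C_0^2\chi\rceil$ differences between the query and the empty query. Divide the average by $\eta=\varepsilon/(C_0s)$. The simulated readings have zero intercept, effects $\theta/\eta$, and noise proxy $2\sigma^2/(q\eta^2)\le1$. The loss bound becomes $\varepsilon$, and the cost is multiplied by $2q=O(\chi)$. From now on $\mu_0=0$ and $\sigma=1$.

We write $v_F$ for a vector $v$ with its entries outside $F$ set to zero. The sum of its $k$ largest absolute entries is $\|v\|_{[k]}$.

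\subsection{Reading rows that are not queries}
A \emph{list} is a set of cells. Its \emph{width} is the largest number of its cells in any $2s$ blocks. Let $\cL$ be a list of width at most $M$, where always $M\ge sm/H^2$. Note that $|\cL|\le Ms$.

An \emph{$(M,d)$-table} for $\cL$ consists of $d$ maps, called passes, from $\cL$ to $\{1,\dots,n\}$, where
\[
 n=\lceil100Ms/b\rceil\ge100M .
\]
Its $dn$ \emph{rows} are the fibers of these maps. Let $A$ be the row--cell incidence matrix, and let $\Gamma(F)$ be the set of rows meeting $F$. In a uniformly random table, all placements of cells are independent.

For a row $r$, let $g_r$ be the maximum of $\lceil|r|/b\rceil$ and the largest number of cells of $r$ in one block. Sort its cells by block and deal them cyclically into $g_r$ piles. Every pile is a query. Read each pile $g_r$ times, and let $y_r$ be the sum of these readings divided by $g_r$. For an empty row let $y_r=0$. The squared coefficients of the readings in $y_r$ sum to at most one. Conditioning successively in \eqref{eq:mgf}, we get
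\begin{equation}\label{eq:rows}
 y=A\theta_\cL+\xi,\qquad
 \E[e^{\langle w,\xi\rangle}\mid\text{history and batch plan}]\le e^{\|w\|_2^2/2}
\end{equation}
for every $w$ determined by the history and plan. Reading the table costs $\sum_rg_r^2$ readings. Call it \emph{cheap} if this cost is at most $64dn=O(dMs/b)$.

\begin{lemma}[Cost of a random table]\label{lem:cheap}
At least three quarters of all $(M,d)$-tables for $\cL$ are cheap.
\end{lemma}
\begin{proof}
In a uniform table, $|r|$ is binomial with mean at most $b$. Hence $\E\lceil|r|/b\rceil^2\le2+2(b+b^2)/b^2\le6$. Let $\rho$ be the largest number of cells of $r$ in one block. Since $m/n\le H^2/s\le s^{-2/3}$,
\[
 \Prob\{\rho\ge j\}\le K(m/n)^j\le s^{2-2j/3},\qquad
 \E\rho^2\le9+\sum_{j\ge4}(2j-1)s^{2-2j/3}\le10 .
\]
Thus $\E g_r^2\le16$, and Markov's inequality applies.
\end{proof}

\subsection{Collisions and noise}
We will draw tables subject to conditions such as cheapness. Call a draw \emph{admissible} if it is uniform on a set that is determined by the past and contains at least half of all tables. For $F\subseteq E\subseteq\cL$ define the collision count
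\[
 \kappa(F,E)=\sum_{r\in\Gamma(F)}(|r\cap E|-1).
\]

\begin{lemma}[Bounds for a fixed set]\label{lem:local}
Draw an $(M,d)$-table admissibly, and let $F\subseteq E\subseteq\cL$ be determined before the draw. Conditionally on the past, for $\lambda\ge1$ and $u>0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\lambda^{\kappa(F,E)}\le2\exp(\lambda d|F||E|/n)$;
\item if $|E|\le2M$, then $\Prob\{\kappa(F,E)>d|F|/16+u\}\le2e^{-u}$;
\item $\Prob\{\|\xi_{\Gamma(F)}\|_1>2d|F|+u\}\le e^{-u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first a uniform table. In each pass, place the cells of $E$ one at a time, starting with those of $F$. Then $\kappa(F,E)$ counts the placements into a row that already holds a cell of $F$. Each placement does so with conditional probability at most $|F|/n$. Therefore $\E\lambda^{\kappa(F,E)}\le(1+\lambda|F|/n)^{d|E|}$. An admissible draw at most doubles the expectation, which proves (a). Part (b) is Markov's inequality with $\lambda=e$, since $2e/100<1/16$.

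For (c), condition on the plan and sum \eqref{eq:rows} over all sign vectors on $\Gamma(F)$. This gives $\E\exp\|\xi_{\Gamma(F)}\|_1\le(2\sqrt e)^{d|F|}\le e^{2d|F|}$.
\end{proof}

\subsection{One fit for all sparse estimates}
Let $\cE$ be a family of subsets of $\cL$ that is closed under taking subsets. A table \emph{$k$-separates} $\cE$ if
\[
 \kappa(F,E)\le d|F|/4\qquad\text{whenever }F\subseteq E\in\cE\text{ and }|F|=\min\{k,|E|\}.
\]
For a vector $w$ indexed by rows, define the seminorm
\[
 \|w\|_{(k)}=\frac1d\max_{|F|\le k}\|w_{\Gamma(F)}\|_1 .
\]

\begin{lemma}[Stable fit]\label{lem:fit}
Suppose the table $k$-separates $\cE$. Let $\cZ\subseteq\mathbb R^\cL$ be a union of coordinate subspaces such that the difference of any two members has its support in $\cE$. If $z$ minimizes $\|y-Az\|_{(k)}$ over $\cZ$, then
\[
 \|z-z'\|_{[k]}\le4\|y-Az'\|_{(k)}\qquad\text{for every }z'\in\cZ .
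\]
\end{lemma}
\begin{proof}
A minimizer exists, since the problem on each subspace is a linear program. Put $v=z-z'$. Then $\|Av\|_{(k)}\le2\|y-Az'\|_{(k)}$, so it suffices to show $\|v\|_{[k]}\le2\|Av\|_{(k)}$.

Order the support $E$ of $v$ by decreasing magnitude. Let $E_j$ consist of its first $j$ cells, and put $F=E_{\min\{k,|E|\}}$. For $c\in E$, let $n_c$ count the rows of $\Gamma(F)$ that contain both $c$ and an earlier cell. By separation,
\[
 \sum_{c\in E_j}n_c=\kappa(F\cap E_j,E_j)\le\frac d4\min\{j,k\}.
\]
Summation by parts gives $\sum_cn_c|v_c|\le(d/4)\|v\|_{[k]}$.

In each row of $\Gamma(F)$ the earliest cell of $E$ belongs to $F$, and a cell $c\in F$ is earliest in $d-n_c$ rows. Bound $|(Av)_r|$ below by the magnitude of the earliest entry minus the magnitudes of the others. Summing over rows,
\[
 \|(Av)_{\Gamma(F)}\|_1\ge\sum_{c\in F}(d-n_c)|v_c|-\sum_{c\in E}n_c|v_c|
 \ge\frac d2\|v\|_{[k]}.\qedhere
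\]
\end{proof}

\begin{proposition}[Estimating a list]\label{prop:list}
Let $\cL$ have width at most $M$. One batch of $O((H+t/s)Ms/b)$ readings yields $z\in\mathbb R^\cL$, supported on at most $s$ blocks, such that $\|z-\theta_\cL\|_{[2s]}\le24s$ with probability at least $1-e^{-2t}$.
\end{proposition}
\begin{proof}
Take $d=\lceil16\log N+t/s\rceil$. Let $\cE$ consist of the subsets of $\cL$ lying in at most $2s$ blocks. Since $\kappa(F,E)$ increases with $E$, it suffices for $2s$-separation to check two kinds of pairs. Either $E=F$ and $|F|<2s$, or $|F|=2s$ and $E$ consists of all listed cells in some $2s$ blocks. At most $N^{2f}$ of these pairs have $|F|=f$. By Lemma~\ref{lem:local}(b), each fails in a uniform table with probability at most $2e^{-3df/16}\le2N^{-3f}$. The total is below $1/4$. With Lemma~\ref{lem:cheap}, at least half of all tables are cheap and separating.

Draw and read one such table. Apply Lemma~\ref{lem:fit} with $k=2s$, with $\cZ$ the vectors supported on at most $s$ blocks, and with $z'=\theta_\cL$. The error is at most $4\|\xi\|_{(2s)}$. There are at most $N^{2s}$ nonempty sets of at most $2s$ cells. Lemma~\ref{lem:local}(c) with $u=2ds\ge2s\log N+2t$ gives $\|\xi\|_{(2s)}\le6s$ except with probability $e^{-2t}$.
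\end{proof}

\begin{lemma}[Known blocks]\label{lem:known}
Suppose $t\le sH$. For a given set of at most $s$ blocks, one batch of $O(n_b)$ readings estimates all their cells with $\|\cdot\|_{[s]}$-error at most $Cs$, except with probability $e^{-2t}$.
\end{lemma}
\begin{proof}
Let $p$ be the largest power of two not exceeding $b$. For each label, divide its cells in the given blocks into at most $\lceil s/p\rceil$ sets of size at most $p$. Assign the cells of each set to distinct columns of a Hadamard matrix of order $p$. The signed sum specified by a matrix row is the difference of two queries. Read each difference $q=\lceil H/p\rceil$ times, average, and apply the inverse matrix. The cost is at most
\[
 2pqm\lceil s/p\rceil\le4sm(1+H/p)=O(n_b).
\]
By orthogonality, the inner product of the error with a fixed vector $w$ has noise proxy at most $2\|w\|_2^2/(pq)\le2\|w\|_2^2/H$. If $w$ has at most $s$ nonzero entries, all $\pm1$, this inner product exceeds $Cs$ with probability at most $e^{-C^2sH/4}$. Take a union bound over the $e^{O(sH)}$ such vectors.
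\end{proof}

\section{An upper bound uniform in batches and confidence}\label{sec:upper}
We now prove Proposition~\ref{prop:normal}. Given an estimate $\widehat\theta$ of all effects, the algorithm selects in each block a cell with the largest estimate if that estimate is positive, and the baseline otherwise. Then $\widehat\theta(\widehat F)\ge\widehat\theta(F^*)$, so the loss is at most
\begin{equation}\label{eq:loss}
 \|(\widehat\theta-\theta)_{F^*}\|_1+\|(\widehat\theta-\theta)_{\widehat F}\|_1 .
\end{equation}
If $U\ge H$, apply Proposition~\ref{prop:list} to all cells with $M=2sm$. This takes one batch of $O(n_bU)$ readings, and \eqref{eq:loss} is at most $48s$ with probability at least $1-e^{-2t}$. Assume from now on that $U<H$. In particular, $t\le sH$.

The algorithm discards a cell when its rows read near zero. The main danger is cancellation between cells of large effect. A screen first sets aside the blocks that are rich in such cells. After that, cancellation affects only $O(t/H)$ cells, which is few enough for a sparse fit in the last batch to recover them.

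\subsection{The schedule and the algorithm}
Define
\[
 x_1=U,\qquad x_{j+1}=\min\{H,e^{x_j}\},\qquad
 M_j=2sm\,(U/x_j)^2,\qquad d_j=\lceil80x_j\rceil ,
\]
and let $J\ge2$ be the first index with $x_J=H$. Induction gives $x_j\ge L_{B-j}(H)$ for $j\le B$, so $J\le B$. Also $x_j\ge2^{j-1}U$ for $j<J$. Consequently
\begin{equation}\label{eq:schedule}
 J=O(\log H),\qquad\sum_{j\le J}\frac1{x_j}\le\frac3U,\qquad
 M_j\ge\frac{2sm}{H^2},\qquad\frac{M_j}{M_{j+1}}\le e^{2x_j}.
\end{equation}
Put $k=\lceil16t/\log m\rceil$. Then $k=O(s)$ and $k\log N=O(t)$.

\paragraph{Screen, in batch one.}
Divide the labels of each block into $\lceil m/H\rceil$ nonempty classes of size at most $2H$. Independently sample one uniform cell from each class. The sample has width at most $4sm/H$. Estimate it by Proposition~\ref{prop:list}, and let $W$ be the set of at most $s$ blocks on which the estimate is nonzero.

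\paragraph{Elimination, in batches $j=1,\dots,J-1$.}
Let $\cL_1$ be the list of all cells. In batch $j$, read a uniformly chosen cheap $(M_j,d_j)$-table for $\cL_j$. At the end of the batch, when $W$ is known, call a row \emph{quiet} if it has no cell in a block of $W$ and $|y_r|\le24$. Let $D_j$ be the set of listed cells with at least $d_j/2$ quiet rows. Form $\cL_{j+1}$ by removing from $\cL_j$ both $D_j$ and all cells in blocks of $W$. If $\cL_{j+1}$ has width greater than $M_{j+1}$, abort and return the baseline assignment.

\paragraph{Estimation, in batch $J$.}
The cells are now partitioned into those in blocks of $W$, the list $\cL_J$, and the discarded set $D=\bigcup_{j<J}D_j$. Obtain $\widehat\theta$ on the first part from Lemma~\ref{lem:known}, and on the second from Proposition~\ref{prop:list} with $M=M_J$.

For $D$, read a \emph{residual table} with $M=2sm$ and $d=\lceil U+32\log N/\log m\rceil$. Draw it uniformly among the cheap tables that $2k$-separate the family of all sets of at most $2k$ cells of $D$. On $D$, let $\widehat\theta$ be a vector $z$ with at most $k$ nonzero entries that minimizes $\|y-Az\|_{(2k)}$.

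This last draw is admissible. If $|F|=f\le2k$, then $\sqrt m\,f/n\le1$. Lemma~\ref{lem:local}(a) with $\lambda=\sqrt m$ shows that a uniform table has
\[
 \Prob\{\kappa(F,F)>df/4\}\le2(em^{-1/8})^{df}\le2m^{-df/16}\le2N^{-2f}.
\]
The sum over all nonempty $F$ is below $1/4$, and Lemma~\ref{lem:cheap} applies.

\paragraph{Cost on every path.}
The screen and the blocks of $W$ cost $O(n_b)$ readings. The residual table costs $O(n_bU)$. For each $j\le J$, the table for $\cL_j$ costs $O(x_jM_js/b)=O(n_bU^2/x_j)$. By \eqref{eq:schedule}, the total is $O(n_bU)$. Widths are checked before tables are drawn, and only cheap tables are read, so this bound is deterministic.

\subsection{Few large cells, few collisions}
Call a cell \emph{large} if $|\theta_c|>12$, and \emph{small} otherwise. For $V\subseteq S$, let $G_V$ be the set of large cells in the blocks of $V$. Put $G=G_{S\setminus W}$. Although $W$ depends on the data, $G$ is one of at most $2^s$ fixed sets.

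\begin{lemma}[Screening]\label{lem:screen}
Except with probability $2e^{-2t}$, we have $|G|\le20sH^2$.
\end{lemma}
\begin{proof}
The screen's estimate vanishes outside $W$. If its error is at most $24s$, then fewer than $2s$ cells of $G$ were sampled. Now fix $V$ with $|G_V|>20sH^2$. The number $Y$ of sampled cells of $G_V$ is a sum of independent indicators with mean at least $10sH$. Hence
\[
 \Prob\{Y\le2s\}\le e^{2s}\,\E e^{-Y}\le e^{2s-5sH}\le e^{-3t}.
\]
A union bound over $V$ finishes the proof.
\end{proof}

The $J-1$ elimination tables and the residual table will be called the \emph{main tables}. Let $X$ be the set of cells of $G$ that share a row with another cell of $G$ in some main table.

\begin{lemma}[Collisions between large cells]\label{lem:collide}
The event that $|G|\le20sH^2$ and $|X|>k$ has probability at most $e^{-2t}$.
\end{lemma}
\begin{proof}
Fix $V$ with $|G_V|\le20sH^2$. Let $\kappa_V$ be the sum of $\kappa(F,F)$ over the main tables that are drawn, where $F$ is the part of $G_V$ in the table's list. Each such table has $d=O(H)$ and $n\ge sm/H^2$. Applying Lemma~\ref{lem:local}(a) with $\lambda=\sqrt m$ to one table after another gives
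\[
 \E\,m^{\kappa_V/2}\le\Bigl(2\exp\bigl(CsH^7/\sqrt m\bigr)\Bigr)^J\le e^s .
\]
Thus $\Prob\{\kappa_V>k/2\}\le e^sm^{-k/4}\le e^{-3t}$. Take a union bound over $V$. A row with $q\ge2$ cells of $G$ contributes at most $q\le2(q-1)$ cells to $X$, so $|X|\le2\kappa_{S\setminus W}$.
\end{proof}

\subsection{The lists shrink}
\begin{lemma}[No abort]\label{lem:shrink}
The event that $|G|\le20sH^2$ and the algorithm aborts has probability at most $Je^{-2t}$.
\end{lemma}
\begin{proof}
Condition on the history before batch $j<J$, and put $f=\lceil M_{j+1}/2\rceil\ge sm/H^2$. Consider all pairs $(F,E)$ of the following form. The set $F$ has $f$ cells of $\cL_j$ and lies in at most $2s$ blocks. The set $E$ is the union of $F$ with all cells of $\cL_j$ in an arbitrary set of $2s$ blocks. Then $|E|\le2M_j$. By \eqref{eq:schedule}, the number of pairs is at most
\[
 K^{4s}(eM_j/f)^f\le e^{8sH+4x_jf}.
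\]
Apply Lemma~\ref{lem:local}(b,c) with $u=d_jf/16\ge5x_jf$. Except with probability $3e^{8sH-f}\le e^{-2t}$, every pair satisfies
\begin{equation}\label{eq:pairs}
 \kappa(F,E)\le d_jf/8,\qquad\|\xi_{\Gamma(F)}\|_1\le3d_jf .
\end{equation}

Suppose $|G|\le20sH^2$ and some $2s$ blocks contain more than $M_{j+1}$ cells of $\cL_{j+1}$. The large ones lie in $G$, so we can choose a set $F$ of $f$ small ones. Form $E$ from $2s$ blocks that include $S\cup W$.

Count the pairs $(c,r)$ with $c\in F\cap r$ and $r$ not quiet. At most $2\kappa(F,E)\le d_jf/4$ of them have another cell of $E$ in $r$. In each remaining pair, $r$ avoids $W$ and $y_r=\theta_c+\xi_r$, which forces $|\xi_r|>12$. These rows are distinct, so by \eqref{eq:pairs} there are at most $d_jf/4$ of them. The count is thus at most $d_jf/2$. But every cell of $\cL_{j+1}$ has more than $d_j/2$ rows that are not quiet, a contradiction.
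\end{proof}

\subsection{Discarded mass and the final decision}
Let $\cT$ consist of all subsets of $F^*$ and all sets of at most $2k$ cells. This fixed family is closed under taking subsets. It has $e^{O(t)}$ members, each of size $O(s)$.

In each main table, combine the noise and the small effects into a disturbance vector $w$, where
\[
 w_r=\xi_r+\sum_{c\in r,\ c\text{ small}}\theta_c .
\]
For a set $F\in\cT$ contained in the table's list, let $E$ be the union of $F$ with the listed cells in blocks of $S$. Then $|E|\le2M$ and
\[
 \|w_{\Gamma(F)}\|_1\le\|\xi_{\Gamma(F)}\|_1+12\bigl(d|F|+\kappa(F,E)\bigr).
\]
Apply Lemma~\ref{lem:local}(b,c) with $u=\log|\cT|+2t$. Except with probability $3Je^{-2t}$, all main tables and all such $F$ satisfy
\begin{equation}\label{eq:disturb}
 \|w_{\Gamma(F)}\|_1\le C(d|F|+t).
\end{equation}

We now assume that $|X|\le k$, that the algorithm does not abort, that \eqref{eq:disturb} holds, and that the estimates on $W$ and $\cL_J$ meet their error bounds. By the preceding lemmas, these assumptions fail with probability $O(J)e^{-2t}\le e^{-t}$. The rest of the proof is deterministic.

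\paragraph{Discarded cells outside $X$ carry little mass.}
We claim that
\begin{equation}\label{eq:mass}
 \|\theta_F\|_1\le Cs\qquad\text{for every }F\in\cT\text{ with }F\subseteq D\setminus X .
\end{equation}
The small cells of $F$ contribute at most $12|F|=O(s)$. Let $F^{(j)}$ be the set of large cells in $F\cap D_j$. A quiet row of $c\in F^{(j)}$ in batch $j$ avoids $W$. Since $c\notin X$, it holds no other large cell. Therefore $y_r=\theta_c+w_r$ and $|\theta_c|\le24+|w_r|$. Each cell of $F^{(j)}$ has at least $d_j/2$ such rows, and different cells have different rows. Averaging over them and using \eqref{eq:disturb},
\[
 \|\theta_{F^{(j)}}\|_1\le24|F^{(j)}|+\frac2{d_j}\|w_{\Gamma(F^{(j)})}\|_1
 \le C\bigl(|F^{(j)}|+t/d_j\bigr).
\]
The sets $F^{(j)}$ are disjoint, and $\sum_jt/d_j\le t/U\le s$ by \eqref{eq:schedule}. This proves \eqref{eq:mass}.

\paragraph{The residual fit recovers the rest.}
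The vector $z'=\theta_{D\cap X}$ has at most $k$ nonzero entries. Put $G'=(G\cap D)\setminus X$. In the residual table,
\[
 y-Az'=A\theta_{G'}+w .
\]
No two cells of $G'$ share a row. The nonzero entries of $A\theta_{G'}$ are therefore $d$ copies of each nonzero entry of $\theta_{G'}$. A set of at most $2k$ cells meets at most $2kd$ rows, so \eqref{eq:mass} gives
\[
 \|A\theta_{G'}\|_{(2k)}\le\|\theta_{G'}\|_{[2k]}\le Cs .
\]
Also $\|w\|_{(2k)}\le C(2k+t/d)=O(s)$ by \eqref{eq:disturb} and $d\ge U$. Lemma~\ref{lem:fit}, applied with $2k$ in place of $k$, now gives $\|z-z'\|_1=\|z-z'\|_{[2k]}=O(s)$. Combining this with \eqref{eq:mass}, every $F\in\cT$ with $F\subseteq D$ satisfies
\begin{equation}\label{eq:residual}
 \|(z-\theta)_F\|_1\le\|z-z'\|_1+\|\theta_{F\setminus X}\|_1=O(s).
\end{equation}

\paragraph{The decision.}
Each of $F^*$ and $\widehat F$ has at most $s$ cells in blocks of $W$. Each has at most $s$ cells in $\cL_J$, because the estimate there is supported on at most $s$ blocks. Both $F^*\cap D$ and $\widehat F\cap D$ belong to $\cT$, because $z$ has at most $k$ nonzero entries. Lemma~\ref{lem:known}, Proposition~\ref{prop:list} and \eqref{eq:residual} bound the three corresponding parts of \eqref{eq:loss} by $O(s)$. This proves Proposition~\ref{prop:normal} and completes the proof of Theorem~\ref{thm:main}.\qed

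\section{Discussion}
The iterated logarithm has the same source in both bounds. In the lower bound, exposure $x$ can raise the probability of an event by only an exponential factor in $x$. In the upper bound, $O(x)$ passes shrink a list by an exponential factor, which pays for $e^x$ passes in the next batch. The confidence term needs no separate construction, because $U\ge t/s$ passes already make the deviation terms $t/d_j$ sum to $O(s)$.

Theorem~\ref{thm:main} concerns query costs only, and our algorithm chooses its tables and fits by exhaustive search. Peng and Yang also prove polynomial-time guarantees in several regimes and setting bounds for general dimensions \cite[Theorems~3 and~4]{py}. Those results are not reproved here.

\end{document}
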